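\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}

\title{The Critical Cycle Index of Space-Time Multigrid for Lax--Friedrichs Discretizations of Linear Symmetric Hyperbolic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we prove that standard agglomeration multigrid converges independently of the number of levels for linear symmetric hyperbolic systems in any dimension. Space is discretized by first order local Lax--Friedrichs finite volumes on Cartesian grids, with periodic or scalar inflow boundaries. Time is discretized by a discontinuous Galerkin spectral element method. The coefficients are Lipschitz continuous and satisfy a positivity condition. With sufficiently many damped block Jacobi steps and a sufficiently fine coarsest grid, the cycle of index three contracts a discrete $H^1$ norm by a factor of at most $(\sqrt5-1)/2+\varepsilon$. For coarsening in space this is uniform in the mesh width, the CFL number, the final time and the temporal order. Coarsening in time is covered for first order in time. Coarsening in both space and time is also covered at every temporal order for periodic one-dimensional advection with constant velocity and fixed CFL number. The constant is sharp, and three is the smallest cycle index that works on this class. For periodic acoustics the factors of the V- and W-cycle tend to one, whatever the number of smoothing steps.
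\end{abstract}

\noindent\textbf{\textit{Mathematics Subject Classification 2020:}} 65M55, 65M22, 65M08, 65M60

\section{Introduction}

Space-time discontinuous Galerkin spectral element methods (DG-SEM) are implicit, have arbitrary order and can be made entropy stable \cite{Friedrich}. To be useful they need a solver whose iteration count does not grow with the size of the problem. For parabolic equations, space-time multigrid with a block Jacobi smoother works very well \cite{GN}. Versbach, Birken, Linders and Gassner \cite{VBLG} applied it to linear advection, with first order finite volumes (FV) in space and DG-SEM of degree $p_t$ in time. At high CFL numbers their local Fourier analysis (LFA) gave two-grid factors of about $0.5$ for $p_t=0$ and $0.375$ for $p_t=1$. These values were computed for eight time slabs, one space dimension and a constant velocity. They leave open whether the multigrid method converges uniformly under refinement, and whether it does so for systems with variable coefficients.

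The main obstacle has been known since the work of Brandt \cite{Brandt}. A smooth error that is constant along characteristics feels only the numerical viscosity. The coarse grid has twice as much of it, so only half of this error is removed. For a cycle with $\gamma$ recursive calls on $\ell+1$ grids, this formal argument suggests the factor
\begin{align}\label{rec}
 \varrho_0=0,\qquad \varrho_\ell=\tfrac12\bigl(1+\varrho_{\ell-1}^{\gamma}\bigr),
\end{align}
compare \cite{BY,Yavneh}. The same mechanism affects multigrid reduction in time \cite{DFKM}, where it has led to coarse operators that follow the characteristics \cite{DFKS}. Rigorous mesh-independent bounds are known for scalar model problems with constant convection and specially adapted components \cite{Reusken,OR}. Algebraic theories for nonsymmetric matrices treat two grids \cite{Notay}, or give multilevel bounds under abstract hypotheses \cite{MS,NR}. We know of no earlier proof of level-independent convergence of a standard multigrid cycle for multidimensional hyperbolic systems.

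In this article we show that \eqref{rec} is a rigorous and sharp bound for $\gamma\ge3$, far beyond the reach of the LFA. We consider linear symmetric hyperbolic systems with Lipschitz coefficients. They are either strictly positive in the sense of Friedrichs, or divergence free without a zeroth order term. We use the local Lax--Friedrichs flux on Cartesian grids, with periodic or scalar inflow boundaries. The solver consists of damped block Jacobi smoothing, piecewise constant transfers and rediscretization. In the divergence free case, a variable Jacobi diagonal is replaced by a constant one. The results are as follows.
\begin{itemize}
\item For $\gamma\ge3$, enough smoothing steps and a fine enough coarsest grid, the iteration matrix has norm at most $\varrho_\ell+\varepsilon$ on every level (Theorem \ref{main}). For $\gamma=3$ we have $\varrho_\ell<(\sqrt5-1)/2$.
\item With coarsening in space, this holds uniformly in $p_t$, the time steps and the final time. For fixed $p_t$ and at least two space dimensions, a cycle has linear cost. For $p_t=0$ the bound also holds for both coarsening strategies of \cite{VBLG} (Corollary \ref{cor}).
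\item The bound cannot be improved. For $\gamma\le2$ no number of smoothing steps gives uniform convergence on this class of problems (Theorem \ref{lower}).
\item For the periodic advection problem and the full coarsening of \cite{VBLG}, at a fixed CFL number, the same sharp bound holds for every $p_t$ (Theorem \ref{high}).
\end{itemize}

As in Hackbusch's elliptic theory \cite{Hackbusch}, we combine a smoothing property with an approximation property. Here the coarse grid correction is not close to the restricted error $p$, even if the error is smooth. We prove instead that it lies, up to a small remainder, in the ball with diameter $[\frac12p,p]$. The norm is essentially that of the numerical viscosity. Measuring errors in the symmetric part of an operator is a known idea, used for instance for directed graph Laplacians in \cite{Cohen}.

Section \ref{sec:problem} sets up the discretization and the solver, and section \ref{sec:prelim} collects energy and transfer estimates. The smoother is studied in section \ref{sec:smooth} and the coarse grid correction in section \ref{sec:twogrid}. Upper and lower multigrid bounds follow in section \ref{sec:mg}. Section \ref{sec:high} treats full coarsening for $p_t\ge1$, and section \ref{sec:concl} concludes.

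\section{Problem Description}\label{sec:problem}

We want to solve discretizations of
\begin{align}\label{pde}
 u_t+\sum_{j=1}^d\partial_j(A_ju)+Gu=f,\qquad u(x,t)\in\mathbb{C}^n,\quad 0<t<T,
\end{align}
with Hermitian matrices $A_j(x,t)$. To treat several coarsening strategies at once, we collect all variables that are not coarsened in a finite dimensional Hilbert space $\cH$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. The remaining $m$ variables range over a box $\Omega\subset\mathbb{R}^m$. This gives the problem
\begin{align}\label{abs}
 \cT u+\sum_{j=1}^m\partial_j(A_ju)+Gu=f,\qquad u:\Omega\to\cH ,
\end{align}
where $\cT$, $A_j(x)$ and $G(x)$ are linear operators on $\cH$. We assume the following.
\begin{itemize}
\item[(A1)] $\cT$ does not depend on $x$, and $\re(\cT v,v)\ge0$. The $A_j$ are self-adjoint, and $|A_j(x)|\le\lambda_j(x)$ with scalar functions $\lambda_j$. Both $A_j$ and $\lambda_j$ are Lipschitz continuous, and $G$ is bounded and measurable.
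\item[(A2)] Each direction $j$ is either \textit{periodic}, with periodic coefficients, or an \textit{inflow direction}. The latter means that $A_j=\lambda_jI$ and that data are given on the lower face of $\Omega$.
\item[(A3)] Either $\re\bigl((G+\frac12\sum_j\partial_jA_j)v,v\bigr)\ge\sigma|v|^2$ with $\sigma>0$, or $G=\sum_j\partial_jA_j=0$. In the second case we set $\sigma=0$.
\end{itemize}
For \eqref{pde}, the first case of (A3) can always be reached by substituting $u=e^{st}\tilde u$ with $s$ large before discretizing.

\subsection{Discretization}

Level $\ell\ge0$ consists of cubes of side $h=2^{-\ell}H$, where $H$ is the coarsest mesh width. Grid functions take one value in $\cH$ per cell. Across a face in direction $j$ we use the local Lax--Friedrichs flux
\begin{align*}
 \tfrac12A_j(u_{\rm left}+u_{\rm right})-\tfrac12\lambda_j(u_{\rm right}-u_{\rm left}).
\end{align*}
In an inflow direction this is the upwind flux. Boundary data are moved to the right-hand side. We replace $A_j$ and $\lambda_j$ by their face means, and write $A_j^\mp,\lambda_j^\mp$ for the means over the lower and upper face of a cell. The functions $G$ and $B:=G+\sum_j\partial_jA_j$ are replaced by their cell means.

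Let $Z_ju(x)=u(x-he_j)$, with periodic or zero extension, and $\nabla_j=(I-Z_j)/h$. The discrete operator is
\begin{align}\label{L}
 L_\ell=\cT+\sum_{j=1}^m\cA_j+B,\qquad h\cA_j=Q_j^-(I-Z_j)+Q_j^+(I-Z_j^*),
\end{align}
with $Q_j^-=\frac12(\lambda_j^-+A_j^-)\ge0$ and $Q_j^+=\frac12(\lambda_j^+-A_j^+)\ge0$. In an inflow direction $Q_j^+=0$. Thus $\cA_j=(Q_j^--Q_j^+Z_j^*)\nabla_j$ in all directions.

In time we use DG-SEM with upwind flux on $N$ slabs with $N_t=p_t+1$ Gauss--Lobatto nodes each, as in \cite{VBLG}. For $p_t=0$ this means the implicit Euler method. On slab $k$ the time derivative becomes
\begin{align}\label{dgsem}
 (\Delta t_k\mathbf W)^{-1}(\mathbf Ku^k-\mathbf Cu^{k-1}),
\end{align}
where $u^0=0$, or $u^0=u^N$ for time-periodic problems. The diagonal matrix $\mathbf W$ contains the quadrature weights on $[0,1]$, and
\begin{align}\label{sbp}
 \mathbf C=\ee_1\ee_{N_t}^T,\quad \mathbf K+\mathbf K^T=\ee_1\ee_1^T+\ee_{N_t}\ee_{N_t}^T,\quad \mathbf K\one=\ee_1,\quad \one^T\mathbf K=\ee_{N_t}^T .
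\end{align}

\subsection{Multigrid Solver}

The restriction $R$ averages over the $2^m$ children of a coarse cell, and the prolongation $P$ is piecewise constant. For the smoother we split the directions into a set $\cI$, which lies inside the blocks, and its nonempty complement $\cE$. With $0<\omega<1$ we set
\begin{align*}
 S_\ell=I-\omega D_\ell^{-1}L_\ell,\qquad D_\ell=\cT+\sum_{j\in\cI}\cA_j+h^{-1}\Lambda+B'.
\end{align*}
Here $\Lambda$ is a scalar Lipschitz coefficient, evaluated at cell centers, and $B'$ is a uniformly bounded cellwise operator. With $\bar\lambda_j=\sup\lambda_j$ we assume, for some $q\ge1$:
\begin{itemize}
\item[(A4)] $\sum_{j\in\cE}\lambda_j\le\Lambda\le q$, and $\lambda_j\ge q^{-1}\max\{1,\bar\lambda_j\}$ for all $j$. If $\sigma=0$, then $\Lambda$ is constant and $B'=0$.
\end{itemize}
The block Jacobi method corresponds to $\Lambda=\sum_{\cE}\lambda_j$ and $B'=B+h^{-1}\bigl(\sum_{\cE}(Q_j^-+Q_j^+)-\Lambda\bigr)$. If $\sigma=0$ and this diagonal term varies from cell to cell, (A4) replaces it by a constant upper bound, that is, by a global pseudo time step.

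A cycle of index $\gamma$ consists of $\nu\ge1$ smoothing steps, $\gamma$ cycles for the coarse residual equation, and $\nu$ further smoothing steps. Level $0$ is solved exactly. The iteration matrices are $M_0=0$ and
\begin{align}\label{M}
 M_\ell=S_\ell^\nu\bigl(I-P(I-M_{\ell-1}^\gamma)\Pi_\ell\bigr)S_\ell^\nu,\qquad \Pi_\ell=L_{\ell-1}^{-1}RL_\ell .
\end{align}
The V-cycle is $\gamma=1$ and the W-cycle is $\gamma=2$. Three strategies for \eqref{pde} fit this setting.

\begin{itemize}
\item[(S)] \textit{Coarsening in space, any $p_t$ and any time grid.} Here $m=d$, the space $\cH$ contains the values at all temporal nodes with the quadrature inner product, and $\cT$ is \eqref{dgsem}. By \eqref{sbp}, $2\re(\cT v,v)$ is a sum of squared jumps and end values. Collocation makes $A_j(x,\cdot)$ self-adjoint on $\cH$. The $\lambda_j$ must not depend on $t$. The coefficients $A_j$ and $G$ may do so arbitrarily, as long as the assumptions hold uniformly in $t$. We take $\cI=\emptyset$, so the blocks are time lines, as in multigrid waveform relaxation \cite{LO}.
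\item[(T)] \textit{Coarsening in time, $p_t=0$.} Here $m=1$, $h=\Delta t$, $A_1=I$, $\lambda_1=\Lambda=1$ and $G=0$. The operator $\cT$ is any time-independent spatial discretization with $\re(\cT v,v)\ge0$. This is the semi-coarsening of \cite{VBLG}.
\item[(F)] \textit{Full coarsening, $p_t=0$.} Here $m=d+1$, $\cH=\mathbb{C}^n$ and $\cT=0$. Rescaling time by $\mu=\Delta t/\Delta x$ makes the cells cubes and multiplies the spatial coefficients by $\mu$. As in \cite{VBLG} the blocks are slabs, so $\cE=\{d+1\}$ and $\Lambda=1$.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and Notation}

Let $b$ bound the supremum norms of $A_j,\lambda_j,G,B,B'$, the Lipschitz constants of $A_j,\lambda_j,\Lambda$, and also $1/\sigma$ if $\sigma>0$. The letters $C$ and $c$ denote positive constants that depend only on $m,q,\omega$. The letter $\delta$ denotes a nonnegative quantity that depends only on $m,q,\omega,b,\nu,H$ and tends to zero as $H\to0$. All of them may change from line to line. None depends on $\ell$, $\Omega$, $\cH$ or $\cT$. In estimates involving $\delta$ we take $H$ small in terms of $m,q,\omega,b,\nu$.

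We write $\langle u,v\rangle=h^m\sum_x(u(x),v(x))$, with norm $\|\cdot\|$, and $\|u\|_\Lambda^2=\langle\Lambda u,u\rangle$. Then $R=P^*$ and $RP=I$. Errors are measured in the norm $\|\cdot\|_*$ of the inner product
\begin{align*}
 (u,v)_*=(u,v)_\lambda+\kappa^2\langle u,v\rangle,\qquad (u,v)_\lambda=\sum_j\langle\lambda_j^-\nabla_ju,\nabla_jv\rangle ,
\end{align*}
where $\kappa=H^{-1/4}$ if $\sigma>0$ and $\kappa=0$ otherwise. We put $|u|_\lambda^2=(u,u)_\lambda$, and let $|u|_\cE^2$ and $|u|_\cI^2$ be the partial sums over $\cE$ and $\cI$. For an inflow direction, $\langle u,v\rangle_{\Gamma_j}$ is the sum over the last layer of cells with weight $h^{m-1}$. For a periodic direction it is zero. Finally, $|u|_\Gamma^2=\sum_j\langle\lambda_j^+u,u\rangle_{\Gamma_j}$.

If $\sigma=0$ and all directions are periodic, then $L_\ell$, $D_\ell$, $R$ and $P$ map functions that are constant in $x$ to such functions. In this case we work modulo constants. The mean of the solution satisfies the separate equation $\cT\bar u=\bar f$.

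\subsection{Energy and Transfer Estimates}

\begin{lemma}\label{energy}
Let $F_j(u)=\frac12A_j^-(I+Z_j)u-\frac12\lambda_j^-(I-Z_j)u$. Then
\begin{align}
 \langle L_\ell u,v\rangle&=\langle(\cT+G)u,v\rangle-\sum_j\langle F_j(u),\nabla_jv\rangle+\sum_j\langle\lambda_j^+u,v\rangle_{\Gamma_j},\label{weak}\\
 \re\langle\cA_ju,u\rangle&\ge\tfrac h2\langle\lambda_j^-\nabla_ju,\nabla_ju\rangle-\tfrac b2\|u\|^2,\label{enj}\\
 \re\langle L_\ell u,u\rangle&\ge\tfrac h2|u|_\lambda^2+\sigma\|u\|^2+\tfrac12|u|_\Gamma^2 .\label{en}
\end{align}
Moreover, $L_\ell$ is invertible and $RL_\ell P=L_{\ell-1}$.
\end{lemma}

\begin{proof}
Equation \eqref{weak} is summation by parts in the flux form of the scheme. For self-adjoint $A$ we have $\re(A(v+w),v-w)=(Av,v)-(Aw,w)$. Hence
\begin{align*}
 \re\langle\cA_ju,u\rangle=\tfrac h2\langle\lambda_j^-\nabla_ju,\nabla_ju\rangle-\tfrac1{2h}\langle(A_j^+-A_j^-)u,u\rangle+\tfrac12\langle\lambda_j^+u,u\rangle_{\Gamma_j}.
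\end{align*}
Since $(A_j^+-A_j^-)/h$ is the cell mean of $\partial_jA_j$, we obtain \eqref{enj} and \eqref{en}. Invertibility follows from \eqref{en}. When working modulo constants, we test with the representative of mean zero. In \eqref{weak} for $Pu$ and $Pv$ only coarse faces contribute, and means of fine means are coarse means. This gives the last claim.
\end{proof}

The prolongation $P$ is not a contraction in $\|\cdot\|_*$. For the analysis we compare it with $\widetilde P=\Sigma_1\cdots\Sigma_mP$, where $\Sigma_j=\frac12(I+Z_j)$. Oscillatory functions are measured by
\begin{align*}
 \|w\|_{\rm osc}=\|w\|_*+h^{-1}\|w\|.
\end{align*}

\begin{lemma}\label{transfer}
For $u$ on level $\ell$ and $v$ on level $\ell-1$,
\begin{align*}
 \|Ru\|_*&\le(1+\delta)\|u\|_*, & \|u-PRu\|_{\rm osc}&\le C\|u\|_*,\\
 \|\widetilde Pv\|_*&\le(1+\delta)\|v\|_*, & \|Pv-\widetilde Pv\|_{\rm osc}&\le C\|v\|_* .
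\end{align*}
\end{lemma}

\begin{proof}
In both types of direction we have $\nabla_jR=R\Sigma_j\nabla_j$ and $\nabla_j\Sigma_jP=P\nabla_j$. The operators $R,P,\Sigma_k$ are local contractions in $\|\cdot\|$, and the weights $\lambda_j^-$ vary by a factor $1+\delta$ over their stencils. This proves the left column. Next, $\|\nabla_jPv\|=\sqrt2\|\nabla_jv\|$, so $\|Pv\|_*\le C\|v\|_*$. The right column now follows from $\lambda_j\ge1/q$ and
\begin{align*}
 \|u-PRu\|\le Ch\sum_j\|\nabla_ju\|,\qquad \|Pv-\widetilde Pv\|\le\tfrac h2\sum_j\|\nabla_jPv\| . \tag*{\qedhere}
\end{align*}
\end{proof}

\section{Smoothing Analysis}\label{sec:smooth}

We fix a level and omit its index. With $J=I-D^{-1}L$ we have $S=(1-\omega)I+\omega J$. By \eqref{enj}, $\re\langle hDu,u\rangle\ge(q^{-1}-\delta)\|u\|^2$, so $\|(hD)^{-1}\|\le C$. We first show that one step dissipates differences in every direction.

\begin{lemma}\label{step}
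It holds that $\|Ju\|\le C\|u\|$ and $\|Su\|_\Lambda^2+ch^2|Ju|_\lambda^2\le(1+\delta)\|u\|_\Lambda^2$.
\end{lemma}

\begin{proof}
The function $z=Ju$ results from an explicit and an implicit step,
\begin{align*}
 \Lambda(u-g)=h\Bigl(\sum_{\cE}\cA_j+B-B'\Bigr)u,\qquad \Lambda(g-z)=h\Bigl(\cT+\sum_{\cI}\cA_j+B'\Bigr)z .
\end{align*}
We test the first equation with $u$ and the second with $z$. By \eqref{enj} and (A1),
\begin{align}
 \|u\|_\Lambda^2-\|g\|_\Lambda^2+\|u-g\|_\Lambda^2&\ge h^2|u|_\cE^2-\delta\|u\|^2,\label{expl}\\
 \|g\|_\Lambda^2-\|z\|_\Lambda^2-\|g-z\|_\Lambda^2&\ge h^2|z|_\cI^2-\delta\|z\|^2.\label{impl}
\end{align}
The explicit step is stable by Friedrichs' argument for schemes with positive coefficients \cite{Friedrichs}. Indeed, up to a term of norm at most $\delta\|u\|$,
\begin{align*}
 \Lambda g=\Bigl(\Lambda-\sum_\cE\lambda_j\Bigr)u+\sum_\cE\bigl(Q_j^-Z_ju+Q_j^+Z_j^*u\bigr).
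\end{align*}
The coefficients are nonnegative, and their sum differs from $\Lambda I$ by at most $\delta$. Each term $QZu$ satisfies
\begin{align*}
 2|\langle QZu,g\rangle|\le\langle QZu,Zu\rangle+\langle Qg,g\rangle\le\langle Qu,u\rangle+\langle Qg,g\rangle+\delta\|u\|^2 .
\end{align*}
Testing with $g$ therefore gives $\|g\|_\Lambda\le(1+\delta)\|u\|_\Lambda$. Then \eqref{impl} gives $\|z\|\le C\|u\|$.

Put $a=\|u\|_\Lambda^2-\|g\|_\Lambda^2$, so that $a\ge-\delta\|u\|^2$. From the identity
\begin{align*}
 \|u\|_\Lambda^2-\|Su\|_\Lambda^2=\omega\bigl(\|u\|_\Lambda^2-\|z\|_\Lambda^2\bigr)+\omega(1-\omega)\|u-z\|_\Lambda^2
\end{align*}
and \eqref{impl} we get
\begin{align*}
 (1+\delta)\|u\|_\Lambda^2-\|Su\|_\Lambda^2\ge c\bigl(|a|+\|g-z\|^2+\|u-z\|^2+h^2|z|_\cI^2\bigr).
\end{align*}
The right-hand side controls $\|u-g\|^2$. By \eqref{expl} it controls $h^2|u|_\cE^2$, up to $\delta\|u\|^2$. Finally $h^2|z|_\cE^2\le2h^2|u|_\cE^2+C\|u-z\|^2$, because $\lambda_j\le q$ for $j\in\cE$.
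\end{proof}

To pass to the norm $\|\cdot\|_*$ we introduce $\phi_j=(\lambda_j^-/\Lambda)^{1/2}$ and
\begin{align*}
 X_0=\kappa\Lambda^{-1/2},\qquad X_j=\phi_j\nabla_j,\qquad\text{so that}\qquad \|u\|_*^2=\sum_{j=0}^m\|X_ju\|_\Lambda^2 .
\end{align*}

\begin{lemma}\label{comm}
For $j=0,\dots,m$ we have $\|X_jSu-SX_ju\|\le\delta\|u\|_*$.
\end{lemma}

\begin{proof}
We list the commutators that occur. All $X_j$ commute with $\cT$. The difference $\nabla_j$ commutes with $Z_k$, and with $Z_k^*$ whenever $Q_k^+\ne0$. Its commutator with a Lipschitz coefficient is bounded by the Lipschitz constant. Hence $\|[\nabla_j,h\cA_k]v\|\le\delta\|\nabla_kv\|$. The commutators of $h\cA_k$ with $\phi_j$ and $\Lambda^{-1/2}$ have norm at most $\delta$. The commutators of $\nabla_j$ with $\Lambda$, $hB$ and $hB'$ vanish if $\sigma=0$. If $\sigma>0$ they have norm at most $2b$, and $\|v\|\le H^{1/4}\|v\|_*$. Altogether,
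\begin{align*}
 \|[X_j,hD]v\|+\|[X_j,hL]v\|\le\delta\|v\|_* .
\end{align*}
Since $DJ=D-L$,
\begin{align*}
 hD(X_jJ-JX_j)u=[X_j,hD-hL]u-[X_j,hD]Ju .
\end{align*}
Thus $\|X_jJu-JX_ju\|\le\delta(\|u\|_*+\|Ju\|_*)$. Summing over $j$ and using Lemma \ref{step} gives $\|Ju\|_*\le C\|u\|_*+\delta\|Ju\|_*$. So $\|Ju\|_*\le C\|u\|_*$, and the claim follows.
\end{proof}

The smoothness of a grid function is measured by
\begin{align*}
 [u]=h\sum_{j}\bar\lambda_j^{1/2}\|\nabla_j^2u\|\le C\|u\|_* .
\end{align*}

\begin{theorem}[Smoothing property]\label{smoothing}
For all grid functions $u$,
\begin{align}
 \|S^\nu u\|_*&\le(1+\delta)\|u\|_*,\label{S1}\\
 \|S^\nu u\|_*&\le(C\nu^{-1/2}+\delta)\|u\|_{\rm osc},\label{S2}\\
 [S^\nu u]&\le(C\nu^{-1/2}+\delta)\|u\|_* .\label{S3}
\end{align}
\end{theorem}

\begin{proof}
Lemmas \ref{step} and \ref{comm} give
\begin{align}\label{mono}
 \|X_jSu\|_\Lambda\le\|X_ju\|_\Lambda+\delta\|u\|_*,
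\end{align}
which implies \eqref{S1}. Let $u_k=S^ku$ and $j\ge1$. Summing Lemma \ref{step} over the steps yields $\sum_{k<\nu}|Ju_k|_\lambda^2\le Ch^{-2}\|u\|^2$. By convexity,
\begin{align*}
 \|X_ju_{k+1}\|_\Lambda^2\le(1-\omega)\|X_ju_k\|_\Lambda^2+\omega|Ju_k|_\lambda^2 .
\end{align*}
Therefore $\sum_{k<\nu}\|X_ju_k\|^2\le C(\|X_ju\|^2+h^{-2}\|u\|^2)$. We pick the smallest term of this sum and apply \eqref{mono} to the remaining steps:
\begin{align}\label{decay}
 \|X_jS^\nu u\|\le C\nu^{-1/2}\bigl(\|X_ju\|+h^{-1}\|u\|\bigr)+\delta\|u\|_* .
\end{align}
Together with $\kappa\|S^\nu u\|\le\delta h^{-1}\|u\|$, this proves \eqref{S2}.

By (A4), $\|X_jv\|$ and $\bar\lambda_j^{1/2}\|\nabla_jv\|$ are equivalent up to constants $C$. Multiplying \eqref{decay} by $h\bar\lambda_j^{-1/2}$ and using $h\|\nabla_kv\|\le2\|v\|$ gives
\begin{align*}
 h\|\nabla_jS^\nu v\|\le(C\nu^{-1/2}+\delta)\|v\|\qquad\text{for all } v.
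\end{align*}
Take $v=X_ju$. By Lemma \ref{comm}, $\|X_jS^\nu u-S^\nu v\|\le\delta\|u\|_*$. Hence $h\|\nabla_jX_jS^\nu u\|\le(C\nu^{-1/2}+\delta)\|u\|_*$. Now \eqref{S3} follows from $\nabla_jX_j=\phi_j\nabla_j^2+[\nabla_j,\phi_j]\nabla_j$ and $h\|[\nabla_j,\phi_j]\|\le\delta$.
\end{proof}

\section{Two-Grid Analysis}\label{sec:twogrid}

In this section $h$ is the mesh width of level $\ell\ge1$. Remainders have the form
\begin{align*}
 \eta(u)=C\bigl([u]\,\|u\|_*\bigr)^{1/2}+\delta\|u\|_* .
\end{align*}
On smooth functions, the coarse and the fine operator differ by one copy of the fine grid viscosity.

\begin{lemma}\label{consistency}
For $u$ on level $\ell$ and $v$ on level $\ell-1$,
\begin{align*}
 \Bigl|\langle(L_{\ell-1}R-RL_\ell)u,v\rangle-\tfrac h2(Ru,v)_\lambda\Bigr|\le h\,\eta(u)\bigl(\|v\|_*+h^{-1/2}|v|_\Gamma\bigr).
\end{align*}
\end{lemma}

\begin{proof}
Let $w=u-PRu$. Then $Rw=0$ and $\|w\|\le Ch\|u\|_*$. By Lemma \ref{energy}, the first term equals $-\langle L_\ell w,Pv\rangle$, which we expand by \eqref{weak}. The term with $\cT$ vanishes since $Rw=0$. The term with $G$ is zero if $\sigma=0$, and at most $CbhH^{1/4}\|u\|_*\|v\|_*$ otherwise.

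Fix $j$. The function $\nabla_jPv$ vanishes on fine faces inside coarse cells and equals $2\nabla_jv$ on the others. So $\langle F_j(w),\nabla_jPv\rangle=\langle\bar F,\nabla_jv\rangle$, where $\bar F$ is the mean of $F_j(w)$ over a coarse face. We replace the coefficients in $\bar F$ by their coarse face means $A$ and $\lambda$. This changes $\bar F$ by at most $\delta\|w\|\le\delta h\|u\|_*$ in norm.

Number the fine cells in direction $j$ so that coarse cell $i$ consists of cells $2i-1$ and $2i$. Let $g$ be $\nabla_ju$ averaged over the coarse cell in all other directions, with $g_0=0$ in an inflow direction. The same average of $w$ equals $-\frac h2g_{2i}$ in cell $2i-1$ and $\frac h2g_{2i}$ in cell $2i$. On the lower face of coarse cell $i$ we therefore have
\begin{align*}
 \bar F=\tfrac h4A(g_{2i-2}-g_{2i})+\tfrac h4\lambda(g_{2i-2}+g_{2i}),\qquad \nabla_jRu=\tfrac14(g_{2i-2}+2g_{2i-1}+g_{2i}).
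\end{align*}
Consequently
\begin{align*}
 \bar F-\tfrac h2\lambda\nabla_jRu=\tfrac h4A(g_{2i-2}-g_{2i})+\tfrac h8\lambda(g_{2i-2}-2g_{2i-1}+g_{2i}).
\end{align*}
This has norm at most $Ch^2\bar\lambda_j\|\nabla_j^2u\|$. Its product with $\nabla_jv$ is at most $Ch[u]\,\|v\|_*\le h\eta(u)\|v\|_*$.

It remains to bound the outflow term $\langle\lambda_j^+w,Pv\rangle_{\Gamma_j}$. Since $\|w\|_{\Gamma_j}\le h^{-1/2}\|w\|$, replacing $\lambda_j^+$ by its coarse mean costs at most $\delta h^{1/2}\|u\|_*|v|_\Gamma$. By the formula for the average of $w$, the rest is at most $Ch\bar\lambda_j^{1/2}\|\nabla_ju\|_{\Gamma_j}|v|_\Gamma$. Telescoping from the inflow face gives $\|\nabla_ju\|_{\Gamma_j}^2\le2\|\nabla_j^2u\|\,\|\nabla_ju\|$. So the outflow term is at most $h^{1/2}\eta(u)|v|_\Gamma$.
\end{proof}

\begin{theorem}[Approximation property]\label{ball}
For all $u$ on level $\ell$,
\begin{align*}
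 \bigl\|\Pi_\ell u-\tfrac34Ru\bigr\|_*\le\tfrac14\|Ru\|_*+2\eta(u).
\end{align*}
\end{theorem}

\begin{proof}
Write $p=Ru$, $y=p-\Pi_\ell u$ and $\eta=\eta(u)$. Then $L_{\ell-1}y=(L_{\ell-1}R-RL_\ell)u$. We test with $y$, use \eqref{en} with mesh width $2h$ and Lemma \ref{consistency}, and divide by $h$. Young's inequality absorbs the boundary term, and we get
\begin{align*}
 |y|_\lambda^2+\sigma h^{-1}\|y\|^2\le\tfrac12\re(p,y)_\lambda+\eta\|y\|_*+\tfrac12\eta^2 .
\end{align*}
If $\sigma>0$, then $\kappa^2h/\sigma\le bH^{1/2}$, and Young's inequality gives
\begin{align*}
 \kappa^2\|y\|^2+\tfrac12\kappa^2\|p\|\,\|y\|\le\sigma h^{-1}\|y\|^2+\delta^2\|p\|_*^2 .
\end{align*}
If $\sigma=0$ this is trivial. After enlarging $\delta$ in $\eta$ we have
\begin{align*}
 \|y\|_*^2\le\tfrac12\re(p,y)_*+\eta\|y\|_*+\eta^2 .
\end{align*}
With $a=\|y-\frac14p\|_*$ and $a_0=\frac14\|p\|_*$ this implies $a^2-a_0^2\le\eta(a+a_0)+\eta^2$. Hence $a\le a_0+2\eta$, which is the claim.
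\end{proof}

\section{Multigrid Analysis}\label{sec:mg}

The sequence \eqref{rec} increases to the smallest root $\varrho_\infty\in(0,1]$ of $2\varrho=1+\varrho^\gamma$. In particular:
\begin{center}
\begin{tabular}{c|ccc}
 & $\gamma=1$ & $\gamma=2$ & $\gamma=3$\\\hline
 $\varrho_\ell$ & $1-2^{-\ell}$ & $1-(2+o(1))/\ell$ & $0,\ \frac12,\ \frac9{16},\dots$\\
 $\varrho_\infty$ & $1$ & $1$ & $(\sqrt5-1)/2$
\end{tabular}
\end{center}
For larger $\gamma$ the limit is smaller still.

\subsection{Uniform Convergence}

The usual perturbation argument adds the coarse solver error to the two-grid factor. It would require $\frac12+\varrho^3\le\varrho$, which has no positive solution. The ball in Theorem \ref{ball} gives more. An error that is corrected poorly produces a small coarse solution, and therefore a small coarse solver error.

\begin{lemma}\label{geometry}
(i) If $\|z-\frac34p\|\le\frac14\|p\|$ in a Hilbert space and $0\le t\le\frac13$, then
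\begin{align*}
 \|p-z\|+t\|z\|\le\tfrac12(1+t)\|p\| .
\end{align*}
(ii) Let $\gamma\ge3$ and $0<\varepsilon\le\frac1{25}$. Let $a_\ell\ge0$ satisfy $a_0=0$, and $a_\ell\le\frac12(1+a_{\ell-1}^\gamma)+\frac\varepsilon3$ whenever $a_{\ell-1}\le\frac23$. Then $a_\ell\le\varrho_\ell+\varepsilon<\frac23$ for all $\ell$.
\end{lemma}

\begin{proof}
(i) We have $\|p-z\|\le\frac12\|p\|$ and
\begin{align*}
 3\|p-z\|^2+\|z\|^2=4\|z-\tfrac34p\|^2+\tfrac34\|p\|^2\le\|p\|^2 .
\end{align*}
By the Cauchy--Schwarz inequality, $3\|p-z\|+\|z\|\le2\|p\|$. Add $t$ times this inequality to $1-3t$ times the first one.

(ii) We have $\varrho_\infty+\varepsilon<0.66$. On $[0,\frac23]$ the function $\frac12(1+a^\gamma)$ is increasing with slope at most $\frac23$. The claim follows by induction.
\end{proof}

\begin{theorem}[Uniform convergence]\label{main}
Assume (A1)--(A4) and let $0<\varepsilon\le\frac1{25}$. There is $\nu_0=\nu_0(m,q,\omega,\varepsilon)$, and for each $\nu\ge\nu_0$ there is $H_0=H_0(m,q,\omega,b,\nu,\varepsilon)>0$, such that for $H\le H_0$ and $\gamma\ge3$,
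\begin{align*}
 \|M_\ell\|_*\le\varrho_\ell+\varepsilon\le\frac{\sqrt5-1}2+\varepsilon\qquad\text{for all }\ell .
\end{align*}
In particular, the two-grid factor is at most $\frac12+\varepsilon$. If $A_j$ and $\lambda_j$ are constant and $G=0$, no restriction on $H$ is needed.
\end{theorem}

\begin{proof}
Suppose that $\|M_{\ell-1}\|_*\le\frac23$, so that $t:=\|M_{\ell-1}\|_*^\gamma<\frac13$. Let $\|e\|_*=1$ and put
\begin{align*}
 u=S_\ell^\nu e,\qquad p=Ru,\qquad z=\Pi_\ell u,\qquad v=p-z+M_{\ell-1}^\gamma z .
\end{align*}
By \eqref{S1}, \eqref{S3} and Lemma \ref{transfer}, $\|p\|_*\le1+\delta$ and $\eta(u)\le C\nu^{-1/4}+\delta$. By Theorem \ref{ball}, $z$ is within distance $2\eta(u)$ of the ball in Lemma \ref{geometry}(i). Therefore
\begin{align*}
 \|v\|_*\le\|p-z\|_*+t\|z\|_*\le\tfrac12(1+t)+C\nu^{-1/4}+\delta .
\end{align*}
From \eqref{M} we get
\begin{align*}
 M_\ell e=S_\ell^\nu\widetilde Pv+S_\ell^\nu\bigl((u-PRu)+(Pv-\widetilde Pv)\bigr).
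\end{align*}
The first term has norm at most $(1+\delta)\|v\|_*$ by \eqref{S1} and Lemma \ref{transfer}. The second has norm at most $C\nu^{-1/2}+\delta$ by \eqref{S2} and Lemma \ref{transfer}. Thus
\begin{align*}
 \|M_\ell\|_*\le\tfrac12\bigl(1+\|M_{\ell-1}\|_*^\gamma\bigr)+C\nu^{-1/4}+\delta .
\end{align*}
Choose $\nu_0$ with $C\nu_0^{-1/4}\le\varepsilon/6$, and then $H_0$ with $\delta\le\varepsilon/6$. Lemma \ref{geometry}(ii) gives the bound.

For constant coefficients and $G=0$, replace $\Omega,H,\cT$ by $s\Omega,sH,\cT/s$ with $s$ small. This changes neither $m,q,\omega,b$ nor $M_\ell$ nor its norm.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, the following holds for \eqref{pde} with $\gamma=3$.
\begin{itemize}
\item[(S)] The numbers $\nu_0$ and $H_0$ do not depend on $p_t$, the time steps or $T$. Consider the initial value problem with $d\ge2$ and fixed $\Omega,H,\nu,p_t,n$. Then a cycle on level $\ell$ costs $O(1)$ operations per unknown and has parallel depth $O(3^\ell\log(N+1))$.
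\item[(T)] The number $\nu_0$ depends only on $\omega$ and $\varepsilon$, and $H$ is arbitrary.
\item[(F)] The number $\nu_0$ does not depend on $\mu\ge1$. For constant coefficients and $G=0$, $H$ is arbitrary.
\end{itemize}
\end{corollary}

\begin{proof}
The constants do not depend on $\cT$, $\cH$ or $\Omega$. In (T) we have $m=q=1$. In (F) one value of $q$ serves for all $\mu\ge1$. In (S) the smoother blocks and the coarsest problem are block bidiagonal in time, with blocks of bounded size. Cyclic reduction solves each with $O(N)$ operations and depth $O(\log(N+1))$. Level $\ell-k$ is visited at most $3^k$ times and has $2^{-dk}$ times as many unknowns as level $\ell$. Since $3<2^d$, the costs form a convergent geometric series.
\end{proof}

\subsection{Lower Bounds}

Part (i) of the next theorem makes the argument of \cite{Brandt} precise for several levels. Part (ii) rests on the loss of a factor two per level that is familiar from plain aggregation for the Laplacian \cite{Braess}.

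\begin{theorem}\label{lower}
Assume (A1)--(A4) with constant $A_j$ and $\lambda_j$, with $G=0$, and with all directions periodic. Let $\gamma,\nu\ge1$ and $0<\omega<1$.

(i) Consider a sequence of such problems with fixed $m,q,b$ and $H\to0$. Suppose there are wave vectors $\xi\ne0$ of the periodic box and unit vectors $\psi\in\cH$ with
\begin{align}\label{char}
 H|\xi|\to0,\qquad \Bigl|\Bigl(\cT+\ii\sum_j\xi_jA_j\Bigr)\psi\Bigr|=o(H|\xi|^2).
\end{align}
Then for fixed $\ell$ and $k$,
\begin{align*}
 \liminf_{H\to0}\|M_\ell^k\|_*\ge\varrho_\ell^k-C_{\ell,k,\gamma}\,\nu^{-1/2}.
\end{align*}
For strategy (T) with $\omega=\frac12$, the last term can be omitted.

(ii) Suppose that $1\in\cE$ and $\cT\psi=A_1\psi=0$ for some $\psi\ne0$. Then for every $H$, the lower limit of the spectral radius of $M_\ell$ as $\ell\to\infty$ is at least $\varrho_\infty$.
\end{theorem}

\begin{proof}
(i) Let $u_i$ be the mode $e^{\ii\xi\cdot x}\psi$ on level $i\le\ell$, normalized in $\|\cdot\|_*$. Remainders are measured in this norm. On functions $e^{\ii\xi\cdot x}v$ with $v\in\cH$, the operator $L_i$ acts as
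\begin{align*}
 \cT+h^{-1}\sum_j\bigl(\ii A_j\sin h\xi_j+\lambda_j(1-\cos h\xi_j)\bigr).
\end{align*}
Put $d_i=\frac h2\sum_j\lambda_j\xi_j^2$. By (A1) the inverse of this symbol has norm at most $(1+o(1))/d_i$, and by \eqref{char} we have $L_iu_i=d_i(u_i+o(1))$. Since $d_{i-1}=2d_i$, $hd_i\to0$ and $Ru_i=(1+o(1))u_{i-1}$, it follows that
\begin{align}\label{half}
 S_i^\nu u_i=u_i+o(1),\qquad \Pi_iu_i=\tfrac12u_{i-1}+o(1).
\end{align}
Let $w_i=S_i^\nu(u_i-PRu_i)$ and $\vartheta=\max_{1\le i\le\ell}\|w_i\|_*$. By \eqref{S2}, $\vartheta\le C\nu^{-1/2}+o(1)$. By \eqref{S1}, Lemma \ref{transfer} and Theorem \ref{ball}, the operators $S_i^\nu$, $P$, $\Pi_i$ and hence $M_i$ are bounded independently of $\nu$ for small $H$. We claim that $M_iu_i=\varrho_iu_i+O(\vartheta)+o(1)$. This is trivial for $i=0$. If it holds for $i-1$, then \eqref{M}, \eqref{half} and $\frac12(1-\varrho_{i-1}^\gamma)=1-\varrho_i$ give
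\begin{align*}
 M_iu_i&=S_i^\nu\bigl(u_i-(1-\varrho_i)PRu_i\bigr)+O(\vartheta)+o(1)\\
 &=\varrho_iu_i+(1-\varrho_i)w_i+O(\vartheta)+o(1).
\end{align*}
This proves the claim, and applying it $k$ times gives the bound.

In strategy (T), $u_i-PRu_i$ equals $o(1)$ plus a bounded mode with wave number $\xi+\pi/h$ and amplitude parallel to $\psi$. For $\omega=\frac12$ the smoother acts on this mode as $\frac12\bigl(I-e^{-\ii h\xi}(I+h\cT)^{-1}\bigr)$. Since $h\xi\to0$ and $h\cT\psi\to0$, we get $\vartheta\to0$.

(ii) The functions $f(x_1)\psi$ are preserved by all operators, and we restrict to them. There $L_\ell=\frac h2\lambda_1\nabla_1^*\nabla_1$ and $(u,v)_*=\frac2h\langle L_\ell u,v\rangle$. The smoother is a self-adjoint contraction. Moreover $P\Pi_\ell$ is an orthogonal projection, and $(Pv,Pv')_*=2(v,v')_*$. With $u=S_\ell^\nu e$ and $z=\Pi_\ell u$ we obtain
\begin{align*}
 (M_\ell e,e)_*=\|u\|_*^2-2\|z\|_*^2+2(M_{\ell-1}^\gamma z,z)_* .
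\end{align*}
By induction, $M_\ell$ is self-adjoint with $0\le M_\ell\le I$. Let $u_\ell$ be the normalized mode with the smallest positive wave number, and $a_\ell=(M_\ell u_\ell,u_\ell)_*$. Then \eqref{half} holds as $\ell\to\infty$, and Jensen's inequality gives $a_\ell\ge\frac12(1+a_{\ell-1}^\gamma)-o(1)$. So $a=\liminf a_\ell$ satisfies $2a\ge1+a^\gamma$, and $a\ge\varrho_\infty$.
\end{proof}

Condition \eqref{char} holds on a fixed periodic box in the following cases.
\begin{itemize}
\item In (S), suppose that $\sum_j\hat\xi_jA_jv=0$ for a unit vector $\hat\xi$ and some $v\ne0$. This is the case for advection, acoustics and the linearized Euler equations if $d\ge2$. Take $\xi=H^{-3/4}\hat\xi+O(1)$, and let $\psi$ be the normalized nodal values of $tv$. Then $|\cT\psi|\le2/T$ for every $p_t$ and every time grid, whereas $H|\xi|^2\to\infty$. For time-periodic problems take $v$ in place of $tv$.
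\item In (F) with fixed $\mu$, such a direction $\hat\xi\in\mathbb{R}^{d+1}$ exists for every system.
\item In (T), consider the advection problem of \cite{VBLG} with velocity $a$. Let $\psi$ be a spatial mode with wave number $\xi_x=H^{-3/4}+O(1)$, and take $\xi=-a\xi_x+O(1)$. Then \eqref{char} holds if the CFL number tends to infinity. This agrees with the value $0.5$ found there.
\end{itemize}
Part (ii) applies to (S) for time-periodic acoustics with $d\ge2$, where $\psi$ is a transverse velocity that is constant in time. Hence the constant $(\sqrt5-1)/2$ in Theorem \ref{main} is optimal for $\gamma=3$. For $\gamma\le2$, no choice of $\nu$, $\omega$ and $H$ gives uniform convergence for this problem.

\section{Full Coarsening at Higher Order}\label{sec:high}

We return to the exact setting of \cite{VBLG}: the equation $u_t+au_x=0$ with constant $a>0$, periodic in space and time, with upwind fluxes, slab blocks and full coarsening. Now $p_t\ge1$, and $\mu=a\Delta t/\Delta x$ is fixed. We use the Fourier symbols derived in \cite[Section 4]{VBLG}. For $\theta=(\theta_x,\theta_t)\in(-\pi,\pi]^2$ and $z=\mu(1-e^{-\ii\theta_x})$ they are the same on all levels:
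\begin{align*}
 \hat D&=\mathbf K+z\mathbf W, & \hat R&=\tfrac12(1+e^{-\ii\theta_x})(e^{-\ii\theta_t}\mathbf R_1+\mathbf R_2),\\
 \hat L&=\hat D-e^{-\ii\theta_t}\mathbf C, & \hat P&=\tfrac14(1+e^{\ii\theta_x})(e^{\ii\theta_t}\mathbf R_1^T+\mathbf R_2^T).
\end{align*}
The coarse frequency $2\theta$ is coupled to the four harmonics $\theta'$ with $2\theta'\equiv2\theta$ modulo $2\pi$. Of the temporal transfer matrices we need only $\mathbf R_1^T\one=\mathbf R_2^T\one=\one$.

Write $\ee=\ee_{N_t}$. Then $\ee^T\hat D^{-1}\ee_1=r(-z)$, where $r$ is the stability function of the Lobatto IIIC method with $N_t$ stages \cite[Section 3]{VBLG}. This method is A-stable and has order $2p_t\ge2$ \cite{HW}. We work modulo constants, define $M_\ell$ by \eqref{M}, and in this section use the discrete $H^1$ norm
\begin{align*}
 \|u\|_*^2=\Delta x^{-2}\sum_\theta\Bigl(|\theta|^2|\ee^T\hat u(\theta)|^2+|\hat u(\theta)-\one\ee^T\hat u(\theta)|^2\Bigr).
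\end{align*}

\begin{theorem}\label{high}
Let $p_t\ge1$, $\mu>0$, $0<\omega<1$, $\gamma\ge3$ and $0<\varepsilon\le\frac1{25}$. There are $\nu_0$ and $C_0$, depending only on these numbers, such that on every grid hierarchy
\begin{align*}
 \|M_\ell^k\|_*\le C_0(\varrho_\ell+\varepsilon)^k\qquad\text{for all }\nu\ge\nu_0\text{ and all }\ell,k .
\end{align*}
Conversely, on a fixed domain, $\liminf_{\nu\to\infty}\liminf_{H\to0}\|M_\ell^k\|_*\ge\varrho_\ell^k$ for all $\gamma\ge1$, $\ell$ and $k$.
\end{theorem}

\begin{proof}
Constants may depend on $p_t,\mu,\omega,\gamma$.

\textit{Step 1: symbols near zero.} The matrix $I-\hat D^{-1}\hat L$ has rank one and trace $1-l(\theta)$, where $l(\theta)=1-e^{-\ii\theta_t}r(-z)$. The eigenvalues of the smoother are therefore $1-\omega$ and $s=1-\omega l$. By A-stability, $|r(-z)|<1$ for $\theta_x\ne0$. So $|s|<1$ and $l\ne0$ for all $\theta\ne0$. Near $\theta=0$ let $v=\hat D^{-1}\ee_1/r(-z)$. Then $\ee^Tv=1$, and \eqref{sbp} gives $v=\one+O(|\theta|)$ as well as
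\begin{align}\label{inv}
 \hat Lv=\frac{l\,\ee_1}{r(-z)},\qquad \hat L^{-1}=l^{-1}v\bigl(\one^T+O(|\theta|)\bigr)+O(1).
\end{align}
Put $\alpha=\theta_t+\mu\theta_x$ and $\beta=\frac12\mu\theta_x^2$, so that $|\ii\alpha+\beta|\ge c|\theta|^2$. Since the order is at least two,
\begin{align*}
 l=1-e^{-\ii\alpha-\beta+O(|\theta|^3)}=(\ii\alpha+\beta)\bigl(1+O(|\theta|)\bigr).
\end{align*}
With $\one^T\hat R(0)\ee_1=2$, we find from \eqref{inv} that $\Pi_\ell$ maps $v(\theta)$ to
\begin{align}\label{w}
 w\,v(2\theta)+O(|\theta|),\qquad w=\frac{\ii\alpha+\beta}{\ii\alpha+2\beta},\qquad \bigl|w-\tfrac34\bigr|=\tfrac14 .
\end{align}

\textit{Step 2: $P$ and $\Pi_\ell$ are uniformly bounded.} Away from coarse frequency zero this follows by compactness, and at zero the symbols are fixed matrices. Let $\theta\ne0$ be small, and drop the factor $\Delta x^{-2}$ from the norm. Then $v(\theta)$ has norm $O(|\theta|)$. The vector $\hat P(\theta')\one$ is a multiple of $\one$, and it is $O(|\theta|)$ for the three harmonics $\theta'\ne\theta$. So $P$ is bounded.

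A function of norm one in the span of the harmonics is the sum of $O(|\theta|^{-1})v(\theta)$ and of bounded amplitudes at the four $\theta'$. The first part has a bounded image under $\Pi_\ell$ by \eqref{w}. For the second part we note that $\one^T\hat R(\theta')\hat L(\theta')=O(|\theta|)$. For $\theta'\ne\theta$ this comes from $\hat R$, and for $\theta'=\theta$ from $\one^T\hat L(0)=0$. By \eqref{inv} the image is $O(|\theta|^{-1})v(2\theta)+O(1)$, which has bounded norm.

\textit{Step 3: reduction to scalar amplitudes.} Fix a small $\theta_*>0$. Consider scalar amplitudes $f(\theta)$ on $0<|\theta|\le\theta_*$, with squared norm $\Delta x^{-2}\sum|\theta|^2|f|^2$. Identifying a fine frequency $\theta$ with the coarse frequency $2\theta$ preserves this norm. On these frequencies define $Yu=\ee^T\hat u$ and $Uf=vf$. Both maps are bounded independently of $\theta_*$, and $YU=I$. For $|\theta|\le\theta_*$ the symbol of $S_\ell^\nu$ is $s^\nu v\ee^T+(1-\omega)^\nu(I-v\ee^T)$. On the compact set $|\theta|\ge\theta_*$ it tends to zero uniformly. Hence $\|S_\ell^\nu-Us^\nu Y\|_*\le\zeta$ on all grids, where $\zeta\to0$ as $\nu\to\infty$. Set $\widetilde M_0=0$ and
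\begin{align*}
 \widetilde M_\ell=s^\nu Y\bigl(I-P\Pi_\ell+PM_{\ell-1}^\gamma\Pi_\ell\bigr)Us^\nu .
\end{align*}
As long as $\|M_{\ell-1}\|_*\le\|U\|\|Y\|+1$, Step 2 gives
\begin{align}\label{red}
 \|M_\ell-U\widetilde M_\ell Y\|_*\le C_1\zeta
\end{align}
with a fixed constant $C_1$. Up to $O(\theta_*)$, the operators $YP\Pi_\ell U$, $Y\Pi_\ell U$ and $YPU$ are the multipliers $w$, $\chi w$ and $1$. Here $\chi$ is the indicator function of $|2\theta|\le\theta_*$. If $\|\widetilde M_{\ell-1}\|\le\frac23$ and \eqref{red} holds on level $\ell-1$ with $C_1\zeta\le1$, then \eqref{red} holds on level $\ell$, and
\begin{align}\label{scal}
 \widetilde M_\ell=s^\nu\bigl(1-w+\widetilde M_{\ell-1}^\gamma\chi w\bigr)s^\nu+O(\theta_*+\zeta).
\end{align}

\textit{Step 4: the bounds.} By \eqref{w}, Lemma \ref{geometry}(i) applies to the vectors $f$ and $wf$. Thus \eqref{scal} gives $\|\widetilde M_\ell\|\le\frac12(1+\|\widetilde M_{\ell-1}\|^\gamma)+O(\theta_*+\zeta)$. Choose $\theta_*$ small and then $\nu_0$ large. The induction of Lemma \ref{geometry}(ii) yields \eqref{red} and $\|\widetilde M_\ell\|\le\varrho_\ell+\varepsilon/2$ on all levels. In the uniformly equivalent norm $\|Yu\|+\|u-UYu\|_*$, the operator $M_\ell$ then has norm at most $\varrho_\ell+\varepsilon/2+O(\zeta)$. This proves the upper bound.

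For fixed $\ell$, \eqref{red} and \eqref{scal} hold for every $\gamma$, with constants depending on $\ell$. As $H\to0$, choose grid frequencies with $\theta_x\sim H^{1/4}$ and $\alpha=O(H)$. Then $w\to\frac12$ and $s^\nu\to1$ on all levels. For the corresponding unit amplitude $f$, induction gives $M_\ell Uf=\varrho_\ell Uf+O(\theta_*+\zeta)+o(1)$. Apply this $k$ times, and let $H\to0$, $\nu\to\infty$ and $\theta_*\to0$ in this order.
\end{proof}

Thus, on fine grids and with many smoothing steps, the two-grid factor for full coarsening approaches $\frac12$ for every temporal order. The value $0.375$ in \cite{VBLG} was obtained on eight slabs. There every nonzero temporal frequency has modulus at least $\pi/4$, so the modes used in the lower bound are absent.

\section{Conclusions}\label{sec:concl}

In this article we have proved that standard agglomeration multigrid converges uniformly for Lax--Friedrichs discretizations of symmetric hyperbolic systems satisfying (A1)--(A4). This requires enough smoothing, a fine enough coarsest grid and a cycle index of at least three. The solver needs no information about characteristics and no ordering of the unknowns along the flow. The sharp factors are $\frac12$ for two grids and $(\sqrt5-1)/2$ for the cycle of index three. V- and W-cycles do not converge uniformly on this class.

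We have not computed $\nu_0$, and the proofs do not show that one or two smoothing steps suffice. With coarsening in space, the parallel depth is logarithmic in the number of slabs, but it grows like $3^\ell$ with the number of levels. In the coarsened spatial directions, the analysis does not cover higher order, matrix-valued viscosity, unstructured grids or general boundary conditions. Coarsening in time alone with $p_t\ge1$ is not covered either.

\end{document}
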